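# Ex-Post Budgets and Gross Substitutes: A Tight Logarithmic Bound for Independent Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers $m$ items to $n$ bidders with hard budgets. She must use a Bayesian incentive compatible mechanism that, for every outcome of its coins, charges no bidder more than her budget or her value for what she receives. Daskalakis, Devanur and Weinberg gave a 3-approximation to the optimal revenue for additive bidders with explicitly listed priors, and asked about gross substitutes. With correlated items, gross substitutes are inapproximable even without budgets. We settle the question for independent items and private budgets that are independent of the values: the best ratio attainable in polynomial time is $\Theta(\log n)$.

The upper bound allows arbitrary finitely supported distributions and is achieved by a dominant-strategy mechanism using only value queries. It extends to XOS valuations given a stronger oracle. The lower bound holds for exactly incentive compatible mechanisms, even with one common public budget. It rules out algorithms making $2^{\sqrt n}$ value or demand queries and, unless NP = RP, polynomial-time algorithms for valuations given by circuits. The logarithm is caused by items worth more than the budget: if there are none, we obtain a constant ratio.

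## 1 Introduction

Without budgets, a mechanism that is individually rational (IR) on average can be made so in every outcome, by moving a bidder's payments to the outcomes in which she wins. With budgets this fails, because the moved payments may be unaffordable [Daskalakis and Weinberg 2011]. A seller who promises both ex-post IR and ex-post budget feasibility therefore faces a different problem from the usual one.

Daskalakis, Devanur and Weinberg [2015] gave the first constant-factor approximation for this problem, for additive bidders whose types are listed explicitly. They proposed gross substitutes valuations as the next case. For arbitrary priors that case is intractable for reasons unrelated to budgets: Collina and Weinberg [2020] rule out an $m^{1-\epsilon}$-approximation for a single unconstrained gross substitutes buyer, unless NP = RP.

The question remains open for independent items. There the budget-free problem has constant-factor approximations even for XOS bidders [Cai and Zhao 2017; Cai et al. 2022], so one might expect budgets to cost another constant. They do not.

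*Our main result is that, for gross substitutes valuations over independent items and private budgets independent of the values, the best polynomial-time approximation ratio is $\Theta(\log n)$.* The mechanisms considered are Bayesian incentive compatible (BIC), ex-post IR and ex-post budget respecting. Under these independence assumptions we prove the following.

- **Upper bound (Theorem 2).** A dominant-strategy $O(\log n)$-approximation can be computed and run in polynomial time with value queries. The marginal distributions are arbitrary with finite support, and the ratio does not depend on $m$ or on the range of the values. The same holds for XOS valuations given knapsack queries (Section 2).
- **Lower bound (Theorem 4).** No exactly BIC mechanism achieves ratio $o(\log n)$ with $2^{\sqrt n}$ value, demand or knapsack queries, even for assignment valuations and a common public budget. For valuations given by circuits, none does so in polynomial time unless NP = RP.
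- **Affordable items (Theorem 3).** If no single item is ever worth more than the bidder's budget, the upper bound for gross substitutes improves to a constant.

### 1.1 Overview of Techniques

The lower bound comes from a way of earning revenue that has no purpose without budgets. Suppose a scarce item is worth a known amount, far above every budget. Ex-post IR prevents the seller from selling raffle tickets for it. She can, however, attach tickets to other goods as a rebate. If a bidder who pays $a$ receives tickets worth exactly $a$, she has no reason to hide her value, and the seller collects all of it. We hide such a rebate in one of exponentially many bundles. We then show by a scaling argument that every mechanism that fails to find it loses a logarithmic factor.

The upper bound splits the optimal payments at $\theta$, roughly the median of the highest amount that anyone is willing and able to pay for all the items. Payments between $\theta/n$ and $O(\theta)$ span $O(\log n)$ scales. We collect one random scale, with item prices found by multiplicative weights. This is where the logarithm is lost.

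Larger payments can span arbitrarily many scales, so we must collect them with constant loss. They are rare enough that bidders hardly compete for them, which leaves a single-bidder problem with a private budget. Its main difficulty is that the seller cannot learn the budget for free. Our structural result (Theorem 1) bounds these payments by the revenue of lotteries for the grand bundle and for single items. The key step (Lemma 4) is a telescoping argument based on the fact that a richer type can always imitate a poorer one.

### 1.2 Related Work

The algorithm of Daskalakis et al. [2015] uses the reduction of Cai et al. [2013]. It allows correlation within a bidder's type, but takes time polynomial in the number of types, which is exponential for independent items. Bhattacharya et al. [2010], Chawla et al. [2011] and Alaei [2011] give constant ratios for budgeted additive or unit-demand bidders, under weaker IR requirements or restrictions on the distributions, budgets or benchmark.

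The closest positive result is that of Cheng et al. [2018]. They obtain a constant ratio for one additive buyer with independent items, whose budget is public or is independent with a monotone hazard rate. They also observe that a budget correlated with the values can encode arbitrary correlation between items, which explains our independence assumption.

For one item and a private budget, optimal mechanisms are studied by Che and Gale [2000] and Devanur and Weinberg [2017]. Carbajal and Mu'alem [2026] show that finite menus guarantee no constant fraction of the optimum, even under independence. We know of no earlier polynomial-time guarantee in our multi-item model for arbitrary marginals, even for additive bidders.

Several of our tools are adapted from elsewhere:

- Theorem 1 is a core–tail decomposition in the style of Li and Yao [2013], Babaioff et al. [2014] and Rubinstein and Weinberg [2015].
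- Lemma 5 is a version of the inequality of Hoffmann-Jørgensen [1974]. Cheng et al. use an additive form.
- Pricing from a sample follows Dhangwatnotai et al. [2010], and random price scales follow Balcan et al. [2008].
- Lemma 1 combines the ex-ante approach [Alaei 2011; Chawla and Miller 2016] with multiplicative weights for packing [Devanur et al. 2011; Badanidiyuru et al. 2013].
- Collina and Weinberg also perturb an assignment valuation at one hidden set. Their hardness relies on correlated types, whereas ours relies on the rebate.

### 1.3 Conclusions and Future Work

For gross substitutes over independent items, the two ex-post requirements together change the approximability of revenue from constant to logarithmic. Our hard instances have values of polynomial bit length but exponential range, and we do not know whether that range is necessary. We also leave open whether additive bidders with independent items admit a constant ratio, and whether $O(\log n)$ is achievable for subadditive bidders. We have not optimized any constants.

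## 2 Preliminaries

We write $\pi(T)=\sum_{j\in T}\pi_j$ and $\mathbb E[X;\mathcal E]=\mathbb E[X\mathbf 1_{\mathcal E}]$.

**Bidders.** Bidder $i$ has a budget $b_i\ge0$ and signals $t_i=(t_{i1},\dots,t_{im})$. All signals and budgets are mutually independent and finitely supported. Her value $v_i(t_i,T)$ is monotone in $T$, is zero on $\emptyset$, and depends only on $(t_{ij})_{j\in T}$. We write $v_{ij}=v_i(t_i,\{j\})$. Her utility for receiving $T$ and paying $p$ is $v_i(t_i,T)-p$ if $p\le b_i$, and $-\infty$ otherwise.

A valuation $v$ is *XOS* if for every $T$ there is a vector $a\ge0$ with $a(T)=v(T)$ and $a(T')\le v(T')$ for all $T'$. It is an *assignment valuation* if $v(T)$ is the weight of a maximum matching of $T$ into a set of slots. Assignment, gross substitutes, submodular, XOS and subadditive valuations form an increasing chain of classes [Lehmann et al. 2006]. All valuations below are XOS.

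**Mechanisms.** A mechanism maps reports and a random seed to disjoint bundles $T_i$ and payments $p_i$.

**Definition 1 (Admissible).** A mechanism is *admissible* if:

1. $0\le p_i\le\min\{b_i,v_i(t_i,T_i)\}$ for every bidder, reported profile and seed; and
2. when the others are truthful, no type $(t_i,b_i)$ gains in expectation by reporting a type $(t_i',b_i')$ with $b_i'\le b_i$.

OPT is the supremum of the expected revenue of admissible mechanisms. This is the hard-budget model of Daskalakis et al. [2015]. Ignoring overstated budgets only enlarges OPT, and our own mechanisms deter them as well.

**Definition 2 (Sequential menu mechanism).** An *option* $(T,x,p)$ gives a bidder the bundle $T$ at price $p$ with probability $x>0$. Otherwise she gets and pays nothing. In a *sequential menu mechanism*, each bidder is visited at most once and is shown a menu of options on unsold items. Neither the visit nor the menu depends on her report. She is assigned the option with $p\le b_i$ that maximizes $x(v_i(t_i,T)-p)$, with ties broken toward larger $xp$. She gets nothing if no affordable option has nonnegative utility.

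Such a mechanism is admissible. Moreover, truthful reporting maximizes a bidder's expected utility whatever the others report, so it is a dominant strategy.

**Computation.** The marginal distributions are listed explicitly, and $\ell$ denotes the input length, including the bit length of the values. Valuations are accessed by queries, each specifying a bidder and her signals.

- A *value query* returns $v(T)$.
- A *demand query* returns a bundle maximizing $v(T)-\pi(T)$.
- A *knapsack query* returns a bundle maximizing $v(T)$ subject to $\pi(T)\le p$.

Let $\mathrm{OPT}_0=\max_{i,j,p}p\Pr[\min\{b_i,v_{ij}\}\ge p]$. It is computable and at most OPT. If it is zero, then OPT is zero by subadditivity. We assume it is positive and fix $\epsilon=\mathrm{OPT}_0/1000$.

### 2.1 Reduction from Many Bidders to One

A random set $A$ of items is *ample* for a bidder if it is independent of her type and contains each item with probability at least $3/4$.

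A *rule* for bidder $i$ takes prices $\pi\ge0$ and a set $A$. It returns a possibly random menu whose options satisfy $T\subseteq A$ and $p\ge\pi(T)$. Let $\mathrm{rev}_i(\pi,A)$ be her expected payment, averaged also over $A$. The rule is *efficient* if her choice can be simulated in polynomial time.

**Lemma 1.** *Let $\alpha,\gamma\ge1$. Suppose that every bidder has an efficient rule, and that there are numbers $R_i$ and vectors $q_i\ge0$, with $\sum_iq_{ij}\le1$ for all $j$, such that*
$$R_i\le\alpha\,\mathrm{rev}_i(\pi,A)+\gamma\,\pi\cdot q_i$$
*for all $\pi$ and all ample $A$. Then in polynomial time, without knowing $R_i$ or $q_i$, we can find a sequential menu mechanism whose expected revenue $\mathrm{Rev}$ satisfies, with probability at least $0.99$,*
$$\sum_iR_i\le(2\alpha+80\gamma)\,\mathrm{Rev}+\epsilon .$$

*Proof.* Let $\eta=\lceil50\ln 2m\rceil$ and $N=\eta n$. For $\Lambda>0$ we define a mechanism with revenue $\mathrm{Rev}(\Lambda)$.

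Each bidder independently receives a uniform time in $\{1,\dots,2N\}$. In round $r\le N$, the bidders with time $r$ are visited in index order, using their rules with prices $\pi^r$ and the unsold items. Bidders with later times are not visited.

The prices are fixed in advance. Start with $w^1_j=1$ and put $\pi_j^r=\Lambda w_j^r/\sum_{j'}w_{j'}^r$. Let $z^r_j\le n/(2N)$ be the probability that item $j$ is sold in round $r$. Simulate the first $r$ rounds to obtain an estimate $\hat z_j^r\ge0$ with error at most $1/(200N)$, and put $w_j^{r+1}=w_j^r(1+\eta\hat z_j^r)$. By Hoeffding's inequality, polynomially many samples make all the estimates in this proof accurate with probability $0.99$. Assume that they are.

Call $\Lambda$ *saturated* if $\sum_r\hat z^r_j\ge1/10$ for some $j$. For such a $j$, since $\eta\hat z_j^r\le1$,
$$\frac{\eta}{20}\le\ln w_j^{N+1}\le\ln\sum_{j'}w_{j'}^{N+1}\le\ln m+\frac\eta\Lambda\sum_r\pi^r\cdot\hat z^r .$$
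Every sale covers its item prices, so
$$\mathrm{Rev}(\Lambda)\ge\sum_r\pi^r\cdot z^r\ge\Lambda\left(\tfrac1{20}-\tfrac1{50}-\tfrac1{200}\right)=\frac\Lambda{40}.$$

If $\Lambda$ is not saturated, each item is sold with probability at most $1/8$. Consider the unsold set just before bidder $i$'s position in round $r$. Its law given that her time is $r$ equals its law given that her time is at least $r$. The latter event has probability at least $1/2$, so this set is ample. Since $\sum_i\pi^r\cdot q_i\le\Lambda$,
$$\mathrm{Rev}(\Lambda)\ge\sum_{r\le N}\frac1{2N}\sum_i\frac{R_i-\gamma\,\pi^r\cdot q_i}{\alpha}\ge\frac{\sum_iR_i-\gamma\Lambda}{2\alpha}.$$

Start at $\Lambda=\epsilon/\gamma$ and double until $\Lambda$ is not saturated. This happens at the latest when $\Lambda$ exceeds 40 times the sum of the largest budgets. If it happens at once, output that mechanism. Otherwise $\sum_iR_i\le2\alpha\,\mathrm{Rev}(\Lambda)+80\gamma\,\mathrm{Rev}(\Lambda/2)$, and we mix these two mechanisms in the ratio $2\alpha:80\gamma$. ∎

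### 2.2 Vouchers

Given prices $\pi$, a *voucher* for $p>0$ is a family $\mathcal I(p)$ of bundles such that
$$\{T:\pi(T)\le p/5\}\subseteq\mathcal I(p)\subseteq\{T:\pi(T)\le p\}.$$
The family must not depend on the bidder's type. With knapsack queries we use the right-hand family. For gross substitutes, value queries suffice, by an enumeration in the style of Chekuri and Khanna [2005].

**Lemma 2.** *There is a voucher $\mathcal I(p)$ such that, for every gross substitutes valuation and every $A$, a most valuable $T\subseteq A$ in $\mathcal I(p)$ can be found in polynomial time with value queries.*

*Proof.* Let $a=p/5$ and $K=\lceil\log_2 2m\rceil$. Forbid items with $\pi_j>a$. For $c=1,\dots,K$, let class $c$ contain the items with $2^{-c}a<\pi_j\le2^{1-c}a$. The remaining items cost at most $a$ together and are unrestricted.

For each nonnegative integer vector $d$ with $\sum_cd_c\le2K$, take the partition matroid that allows at most $2^cd_c/K$ items from class $c$. Let $\mathcal I(p)$ be the union of these $\binom{3K}{K}=O(m^3)$ matroids. Each member costs at most $a+4a=p$. Conversely, if $\pi(T)\le a$ and $T$ has $n_c$ items in class $c$, then $d_c=\lceil K2^{-c}n_c\rceil$ sums to at most $2K$ and admits $T$.

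Gross substitutes valuations are M$^\natural$-concave [Fujishige and Yang 2003]. Such a function can be maximized exactly over the independent sets of a matroid in polynomial time with value queries, by valuated matroid intersection [Murota 1996; 2003]. Apply this to each of our matroids, restricted to $A$. ∎

### 2.3 The Single-Item Problem

A *schedule* is a finite list of rates $r_s>0$ with lengths $\delta_s\ge0$, where $\sum_s\delta_s\le1$. Let $h$ be the convex piecewise linear function with $h(0)=0$ that has slope $r_s$ over a length $\delta_s$. Put
$$\Phi(v)=\sum_{s:\,r_s\le v}r_s\delta_s .$$
If probability $x$ were sold for an advance payment of $h(x)$, a buyer with value $v$ and budget $b$ would spend $\min\{b,\Phi(v)\}$. Advance payments violate ex-post IR, so we modify the offer.

For a bundle $T$ and a floor $\theta>0$, the *lottery menu* of the schedule consists of the options
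$$\left(T,\ \frac{1+x}2,\ \frac{h(x)}{1+x}\right)\qquad\text{for those $x$ with }\frac{h(x)}{1+x}\ge\theta .$$

**Lemma 3.** *Suppose that a bidder has value $v$ for $T$ and that $\Pi=\min\{b,\Phi(v)\}\ge2\theta$. Her choice from the lottery menu has utility at least $v/2$ and expected payment at least $\Pi/2$.*

*Proof.* Option $x$ has utility $(v+xv-h(x))/2$ and expected payment $h(x)/2$. Let $h(x^*)=\Pi$. Option $x^*$ is offered and affordable. All slopes of $h$ on $[0,x^*]$ are at most $v$, so $xv-h(x)$ is nonnegative and nondecreasing there. Hence she chooses some $x\ge x^*$, with utility at least $v/2$. ∎

The affordable options form an interval on which utility is piecewise linear, so her choice is easy to compute.

Now let $v,b\ge0$ be independent and finitely supported. Call an integer $s$ a *scale* of $v$ if $f_s=\Pr[2^s\le v<2^{s+1}]$ is positive. Let $S(v,b)$ be the maximum of $\mathbb E\min\{b,\Phi(v)\}$ over schedules whose rates are $2^s$ for scales $s$ of $v$. An optimal schedule is found by a linear program of polynomial size.

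**Lemma 4.** *Let $y:(0,\infty)\times[0,\infty)\to[0,1]$ be nondecreasing in both arguments. Then, reading the integrand as zero when $v=0$,*
$$\mathbb E\min\big\{b,\ v\,(y(2v,b)-y(v,b))\big\}\le5\,S(v,b).$$

*Proof.* Write $S=S(v,b)$ and fix $\lambda>S$. Write $b=B(\omega)$, where $\omega$ is uniform on $(0,1]$ and $B$ is nonincreasing. Put $g_s=2^sf_s$ and
$$\omega_s=\frac{\lambda}{\max\{\lambda,\ \max_{s'\le s}g_{s'}\}} .$$
Then $\omega_s$ is nonincreasing and $g_s\omega_s\le\lambda$. Call a realization with $2^s\le v<2^{s+1}$ *rich* if $\omega\le\omega_s$, and *poor* otherwise.

*Rich realizations.* Let $Y_s(\rho)\in[0,1]$ be the average of $y(2^s,B(\omega))$ over $\omega\le\rho$. It is nondecreasing in $s$ and nonincreasing in $\rho$. Summing over a finite interval of integers that contains all scales, the rich realizations contribute at most
$$\sum_s2g_s\omega_s\big(Y_{s+2}(\omega_s)-Y_s(\omega_s)\big)\le2\lambda\sum_s\big(Y_{s+2}(\omega_{s+2})-Y_s(\omega_s)\big)\le4\lambda .$$

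*Poor realizations.* Call $s$ a *record* if $g_s$ exceeds $\lambda$ and all earlier $g_{s'}$. Give rate $2^s$ the length $\delta_s=2^{-s}B(\omega_s)$ at records, and length zero elsewhere.

We claim that $\Delta=\sum_s\delta_s\le1$. Otherwise $\delta/\Delta$ is a schedule, and under it every rich realization at a record $s$ spends at least $B(\omega_s)/\Delta$. This gives
$$S\ge\sum_{s\text{ record}}\frac{f_s\omega_sB(\omega_s)}\Delta=\sum_s\frac{\lambda\delta_s}\Delta=\lambda,$$
a contradiction. So $\delta$ is itself a schedule.

A poor realization at scale $s$ has $\omega>\omega_s=\omega_{s'}$ for some record $s'\le s$. Hence $b\le B(\omega_{s'})\le\Phi(v)$ for this schedule. The poor realizations therefore contribute at most $\mathbb E\min\{b,\Phi(v)\}\le S$.

The total is at most $4\lambda+S$. Let $\lambda$ decrease to $S$. ∎

## 3 Main Results

Section 3.1 bounds the revenue that an admissible mechanism collects from one bidder. Section 3.2 turns this bound into algorithms, and Section 3.3 proves the matching lower bound.

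### 3.1 Structural Results

Fix a bidder and drop her index. Fix prices $\pi\ge0$, and define her *surplus* on a set $A$ by
$$u(t,A)=\max_{T\subseteq A}\big(v(t,T)-\pi(T)\big).$$
It is monotone and subadditive in $A$, and depends only on the signals of $A$. Let $u=u(t,[m])$ and $u'=u(t',[m])$, where $t'$ is an independent copy of $t$. Let $u_-=\min_ju(t,[m]\setminus\{j\})$.

**Lemma 5.** *The variable $u_-$ is stochastically dominated by $2\min\{u,u'\}$.*

*Proof.* Fix $z\ge0$. Let $J$ be the least index with $u(t,\{1,\dots,J\})>z$. If $u_->2z$, then $J$ exists, and subadditivity gives $u(t,\{J+1,\dots,m\})>z$. The event $J=j$ depends only on the first $j$ signals. Therefore
$$\Pr[u_->2z]\le\sum_j\Pr[J=j]\,\Pr[u(t,\{j+1,\dots,m\})>z]\le\Pr[u>z]^2.\qquad∎$$

Fix also a threshold $\sigma\ge0$. Let $\tau\ge0$ be least with $\Pr[v_j\le\pi_j+\tau\text{ for all }j]\ge1/2$. Define
$$\mu=\min\{b,u,u'\},\qquad\Gamma=\mathbb E[\mu;\ \mu>\sigma],$$
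$$\tilde v_j=v_j\mathbf 1\{v_j>2\max(\pi_j+\tau,\sigma)\},\qquad\tilde b=b\,\mathbf 1\{b>\sigma\},\qquad S_j=S(\tilde v_j,\tilde b).$$
The number $\tau$ and the schedules attaining the $S_j$ are computable from the marginals.

Let $\mathcal E_j$ be the event that $v_{j'}\le\pi_{j'}+\tau$ for all $j'\ne j$. We will use two facts. First, $\mathcal E_j$ has probability at least $1/2$ and is independent of $(v_j,b)$. Second, the events $\mathcal E_j\cap\{\tilde v_j>0\}$ are pairwise disjoint.

**Theorem 1.** *In an admissible mechanism, let $P=P(t,b)$ be the bidder's interim payment, and let $q_j$ be the overall probability that she receives item $j$. Then*
$$\mathbb E[P;\ P>16\sigma]\le8\,\pi\cdot q+32\,\Gamma+20\sum_jS_j .$$

*Proof.* Let $x_j(t,b)$ be her interim probability of receiving $j$, let $U(t,b)\ge0$ be her interim utility, and let $c=\sum_j\pi_jx_j$. Put $\psi(z)=z\mathbf 1\{z>16\sigma\}$, which is nondecreasing. Every type with $P>16\sigma$ falls into one of four cases.

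*Case 1: $P\le8c$.* These types contribute at most $8\,\mathbb E c=8\,\pi\cdot q$.

*Case 2: $P\le8u_-$.* We have $P\le b$, and $b$ is independent of $t$. By Lemma 5, these types contribute at most
$$\mathbb E\,\psi(\min\{b,8u_-\})\le\mathbb E\,\psi(16\mu)=16\Gamma .$$

*Case 3: $P\le4\tau$.* By minimality of $\tau$ we have $\Pr[u\ge\tau]\ge1/2$. So $\min\{u,u'\}\ge\tau$ with probability at least $1/4$, independently of $b$. These types contribute at most
$$\mathbb E\,\psi(\min\{b,4\tau\})\le4\,\mathbb E\,\psi(4\mu)\le16\Gamma .$$

*Case 4: $P>\max\{8c,8u_-,4\tau\}$.* Let $j$ attain the minimum defining $u_-$. The expected value of her bundle with $j$ removed is at most $u_-+c<P/4$. By subadditivity,
$$0\le U<v_jx_j-\tfrac34P. \tag{1}$$
Thus $v_jx_j>6c\ge6\pi_jx_j$, so $v_j>6\pi_j$. Also $v_j>\frac34P$, which exceeds both $3\tau$ and $12\sigma$. It follows that $\tilde v_j=v_j$. Since $b\ge P$, we also have $\tilde b=b$.

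Hold the other signals $t_{-j}$ fixed and define
$$\phi(z,\beta)=\max\Big\{0,\ \max_{t_j',\ b'\le\beta}\big(z\,x_j(t_j',t_{-j},b')-P(t_j',t_{-j},b')\big)\Big\},$$
where $t_j'$ and $b'$ range over their supports. Because payments are nonnegative, $y(z,\beta)=\phi(z,\beta)/z$ lies in $[0,1]$ and is nondecreasing in both arguments.

Incentive compatibility and monotonicity of the valuation give $\phi(v_j,b)\le U$. Using the bidder's own report in the maximum, and then (1),
$$\phi(2v_j,b)\ge2v_jx_j-P\ge2U+\tfrac12P\ge2\phi(v_j,b)+\tfrac12P .$$
Together with $P\le b$, this shows that
$$P\le4\min\big\{\tilde b,\ \tilde v_j\,(y(2\tilde v_j,\tilde b)-y(\tilde v_j,\tilde b))\big\}.$$
The function $y$ depends only on $j$ and $t_{-j}$, and $t_{-j}$ is independent of $(\tilde v_j,\tilde b)$. Applying Lemma 4 for each $t_{-j}$, the types of this case with minimizer $j$ contribute at most $20S_j$. ∎

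### 3.2 Computational Results

**Theorem 2.** *Suppose that valuations are XOS over independent items and that budgets are independent of the values. There is a randomized sequential menu mechanism with expected revenue at least $\mathrm{OPT}/O(\log 2n)$. It can be computed and run in time $\mathrm{poly}(\ell)$ with value and knapsack queries. For gross substitutes valuations, value queries suffice.*

*Proof.* We build four mechanisms, with revenues $\mathrm{Rev}_1,\dots,\mathrm{Rev}_4$, and run one of them uniformly at random. None of them depends on the admissible mechanism $M$ with which we compare.

*Step 1: the floor.* Let $Z_i=\min\{b_i,v_i(t_i,[m])\}$. For $\theta=\epsilon,2\epsilon,4\epsilon,\dots$, estimate $\Pr[\max_iZ_i\ge\theta]$ within $1/8$ by sampling, and stop at the first estimate that is at most $3/8$. With probability $0.99$ all the estimates are accurate. Then
$$\Pr[\max_iZ_i\ge\theta]\le1/2 .$$
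Writing $\zeta_i=\Pr[Z_i\ge\theta]$, independence gives $\sum_i\zeta_i\le\ln2<1$.

The first mechanism offers the grand bundle at price $\theta/2$ to each bidder in turn. Unless $\theta=\epsilon$, it sells with probability at least $1/4$. Thus
$$\theta\le8\,\mathrm{Rev}_1+\epsilon. \tag{2}$$

Call a realized payment of $M$ *small* if it is at most $\theta/n$, *moderate* if it lies in $(\theta/n,32\theta]$, and *large* otherwise. Small payments total at most $\theta$.

*Step 2: moderate payments.* Let $R_i$ be the expected revenue from bidder $i$'s moderate payments, and let $q_i$ be her vector of allocation probabilities in $M$. Let $\mathcal F$ consist of the numbers $2^k\theta$, for integers $k$, that lie in $(\theta/(8n),8\theta]$. Then $|\mathcal F|\le\log_2n+7$.

Consider the rule that draws $F$ uniformly from $\mathcal F$ and offers $(T,1,F)$ for every $T\subseteq A$ in $\mathcal I(F)$. It is efficient by Section 2.2.

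Let $A$ be ample. Draw bidder $i$'s type and her outcome $(T,p)$ in $M$, independently of $A$. Outcomes with $p<40\pi(T)$ contribute at most $40\,\pi\cdot q_i$ to $R_i$.

Suppose instead that $p$ is moderate and $\pi(T)\le p/40$. The XOS property gives $\mathbb E_A\,v_i(t_i,T\cap A)\ge\frac34v_i(t_i,T)$. Hence, with probability at least $1/2$,
$$v_i(t_i,T\cap A)\ge v_i(t_i,T)/2\ge p/2,$$
where the last inequality is ex-post IR. Independently, $F\in(p/8,p/4]$ with probability $1/|\mathcal F|$. When both events occur, $T\cap A$ belongs to $\mathcal I(F)$ and is worth more than $F$, and $F\le p\le b_i$. The bidder then pays $F>p/8$. Therefore
$$R_i\le16|\mathcal F|\,\mathrm{rev}_i(\pi,A)+40\,\pi\cdot q_i .$$
Lemma 1 supplies a second mechanism with
$$\sum_iR_i\le O(\log2n)\,\mathrm{Rev}_2+\epsilon. \tag{3}$$

*Step 3: large payments.* A large payment requires $Z_i\ge\theta$. Apply Theorem 1 to bidder $i$ with $\pi=0$ and $\sigma=2\theta$. Her large payments contribute at most
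$$\mathbb E[P_i;\ Z_i\ge\theta]\le32\theta\zeta_i+\mathbb E[P_i;\ P_i>32\theta]\le32\theta\zeta_i+32\Gamma_i+20\sum_jS_{ij}. \tag{4}$$
We design one menu for each of the last two terms.

For the first menu, sample $t_i'$ and put $u'=v_i(t_i',[m])$. Offer the lottery menu for the grand bundle with floor $\theta$, whose schedule has the single rate $u'$ with length one. If $u'=0$, offer nothing. When $u\ge u'$ and $\mu>2\theta$, Lemma 3 gives an expected payment of at least $\mu/2$. By symmetry between $u$ and $u'$, the menu earns
$$G_i\ge\Gamma_i/4. \tag{5}$$

The second menu is the union, over items $j$, of the lottery menus for $\{j\}$ with floor $\theta$ and the schedules attaining $S_{ij}$. Let $H_i$ be its revenue. Put $\Pi_j=\min\{\tilde b,\Phi_j(\tilde v_j)\}$, so that $\mathbb E\,\Pi_j=S_{ij}$.

Suppose that $\mathcal E_j$ holds and $\Pi_j\ge2\theta$. By Lemma 3, item $j$ offers utility at least $v_j/2>\tau$, while every other item offers at most $\tau$. So the bidder chooses item $j$ and pays at least $\Pi_j/2$ in expectation. The events $\mathcal E_j\cap\{\Pi_j>0\}$ are disjoint, and each implies $Z_i\ge\theta$. Hence
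$$\tfrac12\sum_jS_{ij}\le\sum_j\mathbb E[\Pi_j;\ \mathcal E_j]\le2H_i+2\theta\zeta_i. \tag{6}$$

The third mechanism offers the bidders their first menus in turn, and stops as soon as someone takes an option. The fourth does the same with the second menus. Every price is at least $\theta$, so only a bidder with $Z_i\ge\theta$ takes an option. Each bidder is thus reached with probability at least $1/2$, independently of her type and menu. So $\sum_iG_i\le2\,\mathrm{Rev}_3$ and $\sum_iH_i\le2\,\mathrm{Rev}_4$.

*Step 4: summing.* By (4), (5) and (6), the revenue of $M$ is at most
$$113\,\theta+\sum_iR_i+256\,\mathrm{Rev}_3+160\,\mathrm{Rev}_4 .$$
Substitute (2) and (3), and take the supremum over $M$. This gives
$$\mathrm{OPT}\le O(\log2n)\,(\mathrm{Rev}_1+\dots+\mathrm{Rev}_4)+114\epsilon,$$
and $114\epsilon<\mathrm{OPT}/2$. The sampling steps succeed with probability at least $0.98$, and the result is a sequential menu mechanism even when they fail. ∎

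When budgets cover single items, Theorem 1 can be used for all payments at once, and the logarithm disappears.

**Theorem 3.** *In the setting of Theorem 2, suppose also that valuations are submodular and that $v_{ij}\le b_i$ for all $i$ and $j$ with probability one. Then the conclusion of Theorem 2 holds with an absolute constant in place of $O(\log2n)$.*

*Proof.* Given prices $\pi$, apply Theorem 1 with prices $100\pi$ and $\sigma=0$. All notation from Section 3.1 now refers to these prices. We get
$$\mathbb EP\le800\,\pi\cdot q+32\Gamma+20\sum_jS_j .$$
By Lemma 1, it suffices to give two efficient rules that earn $\Omega(\sum_jS_j)$ and $\Omega(\Gamma)$ on ample sets, and to mix them equally.

*The first rule.* Ignore items with $S_j=0$. Let $r_j$ maximize $r\Pr[\tilde v_j\ge r]$ over $r=2^s$, for scales $s$ of $\tilde v_j$. Then $S_j\le r_j\Pr[\tilde v_j\ge r_j]$ and $r_j>100\pi_j+\tau$. Offer the options $(\{j\},1,r_j)$ for $j\in A$.

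If $j\in A$, $\tilde v_j\ge r_j$ and $\mathcal E_j$ holds, then item $j$ is affordable and every other option has negative utility. The rule therefore earns at least $\frac38\sum_jS_j$.

*The second rule.* Sample $t'$ and put $F=u(t',A)/9$. If $F=0$, offer nothing. Otherwise offer
$$\Big(T,\ \min\Big\{1,\frac12+\frac p{2F}\Big\},\ p\Big)\qquad\text{for all }T\subseteq A\text{ in }\mathcal I(p).$$
Here $p$ ranges over the positive numbers of the form $20\pi_j$ or $\min\{b',F\}$, with $b'$ a possible budget.

Suppose that $u(t,A)\ge9F>0$, and let $\hat p=\min\{b,F\}$, which is positive. We claim that the bidder takes an option with price at least $\hat p/20$. Suppose instead that she takes $T_0$ at a price $p_0<\hat p/20$, where declining counts as $T_0=\emptyset$ and $p_0=0$. We find a strictly better affordable option.

If $v(T_0)\ge4F$, taking $T_0$ at price $\hat p$ raises her utility by at least $2(\hat p-p_0)-\hat p>0$.

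So assume $v(T_0)<4F$, in which case her utility is below $4F$. Let $T^*$ attain $u(t,A)$. Optimality of $T^*$ and subadditivity give $100\pi_j\le v_j\le b$ for each $j\in T^*$. There are three possibilities.

- Some $j\in T^*$ has $\pi_j>\hat p/20$. Then $\hat p<b$, so $\hat p=F$. Taking $\{j\}$ at price $20\pi_j$ gives utility at least $80\pi_j>4F$.
- We have $\pi(T^*)\le\hat p/5$. Taking $T^*$ at price $\hat p$ gives utility at least $(9F-F)/2=4F$.
- Neither holds. Split $T^*$ greedily into parts costing at most $\hat p/10$, all but one of which cost at least $\hat p/20$. There are at most $25\pi(T^*)/\hat p$ parts. By submodularity, their marginal values over $T_0$ sum to at least $v(T^*)-v(T_0)\ge100\pi(T^*)$. So some part $T'$ adds at least $4\hat p$. Since $\pi(T_0\cup T')\le\hat p/5$, she can take $T_0\cup T'$ at price $\hat p$, which is strictly better.

This proves the claim. Her expected payment is thus at least $\min\{b,u(t',A)\}/360$ whenever $u(t,A)\ge u(t',A)$. By symmetry, the rule earns at least
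$$\tfrac1{720}\,\mathbb E\min\{b,u(t,A),u(t',A)\}.$$

Finally, fix $t$, a bundle $T$ attaining $u$, and an XOS vector $a$ for $T$. We have $u(t,A)\ge\sum_{j\in T\cap A}(a_j-100\pi_j)^+$, so $\mathbb E_A\,u(t,A)\ge\frac34u$. When $\mu>0$,
$$\min\{b,u(t,A),u(t',A)\}\ge\mu\left(\frac{u(t,A)}u+\frac{u(t',A)}{u'}-1\right),$$
and the right side has expectation at least $\mu/2$ over $A$. So the rule earns at least $\Gamma/1440$. ∎

### 3.3 Hardness Results

An algorithm takes an instance and a profile of reports, and returns an outcome. We call it admissible if, on every instance of the class considered, the mechanism it defines is admissible. Its coins and queries include those of any preprocessing.

**Theorem 4.** *For $n=4^d$ with $d\ge3$, there is a family of instances of size $\mathrm{poly}(n)$ with $n$ bidders, $n+2\sqrt n$ items, assignment valuations over independent items and one common public budget, such that:*

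1. *Every admissible algorithm that makes at most $2^{\sqrt n}$ value, demand and knapsack queries earns at most $28\,\mathrm{OPT}/\log_2n$ on some instance of the family.*
2. *Suppose valuations are given by circuits. If an admissible randomized polynomial-time algorithm earns at least $28\,\mathrm{OPT}/\log_2n$ on these instances for all large $n$, then NP = RP.*

**The instances.** Put $k=b=2^d$, so that $n=kb$. Put $D=nkb$ and $L=6n$. Every budget is $b$. There are $2k$ *shared* items, and each bidder has a *personal* item that nobody else values. Each bidder independently draws the following, all independently of each other:

- a value $a$ for her personal item, equal to $2^s$ with probability $2^{-s-1}$ for $s=1,\dots,d$, and equal to $0$ otherwise;
- a weight $\xi_j=2^{e_j}D$ for each shared item, with $e_j$ uniform in $\{1,\dots,L\}$.

Her value for a bundle is her value for its shared items, plus $a$ if it contains her personal item.

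In the *plain* instance, a set $X$ of shared items is worth $\max\{\xi(T):T\subseteq X,\ |T|\le k\}$. For each set $C$ of $k$ shared items there is also a *planted* instance, in which $X$ is worth
$$\max\big\{\xi(T)-D\,\mathbf 1\{T=C\}:\ T\subseteq X,\ |T|\le k\big\}.$$

These are assignment valuations. The personal item has its own slot, and there are $k$ slots in which each shared item $j$ has weight $\xi_j$. In the planted instance, the last slot gives the items of $C$ weight $\xi_j-D$ instead. The set $C$ is the only set of at most $k$ items that cannot be fully matched without this penalty.

**Lemma 6.** *In every planted instance, $\mathrm{OPT}\ge nd/2$.*

*Proof.* Give each bidder her personal item and charge her reported value $\hat a$ for it. Then select one bidder uniformly. With probability $\hat a/b$ she receives one uniformly random item of $C$. Otherwise she receives all of $C$ with probability $1/k$, and no shared item with the remaining probability.

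A bidder with true weights $\xi$ has expected value from shared items equal to
$$\frac1n\left(\frac{\hat a}b\cdot\frac{\xi(C)}k+\Big(1-\frac{\hat a}b\Big)\frac{\xi(C)-D}k\right)=\frac{\xi(C)-D}{nk}+\hat a .$$
Her utility therefore does not depend on her report. A truthful bidder pays $a\le b$ and always receives an item worth $a$. So the mechanism is admissible, and it earns $n\,\mathbb Ea=nd/2$. ∎

**Lemma 7.** *In the plain instance, $\mathrm{OPT}\le6n$.*

*Proof.* Fix an admissible mechanism and a bidder, with interim utility $U(\xi,a)$ and interim payment $P(\xi,a)$. Put $W(\xi,a)=U(\xi,a)-U(\xi,0)$. The incentive constraints between $(\xi,a)$ and $(\xi,0)$ give $0\le W(\xi,a)\le a$. Let
$$P_0=\mathbb E_\xi P(\xi,0),\qquad y_s=2^{-s}\,\mathbb E_\xi W(\xi,2^s)\in[0,1].$$

Doubling a type doubles its value for every bundle. Suppose that $2\xi$ is in the support and that $a=2^s$ with $1\le s<d$. Type $(2\xi,2a)$ may report $(\xi,a)$, and type $(\xi,0)$ may report $(2\xi,0)$. Hence
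$$U(2\xi,2a)\ge2U(\xi,a)+P(\xi,a),\qquad2U(\xi,0)\ge U(2\xi,0)-P(2\xi,0).$$
Combining these,
$$P(\xi,a)\le W(2\xi,2a)-2W(\xi,a)+P(2\xi,0). \tag{7}$$

The vector $2\xi$ leaves the support with probability at most $2k/L=1/(3b)$. On that event we use $P\le b$ and $W\le b$. Elsewhere, $\xi\mapsto2\xi$ is injective and preserves the probability of each point. Since $W$ and $P$ are nonnegative, averaging (7) gives
$$\mathbb E_\xi P(\xi,2^s)\le2^{s+1}(y_{s+1}-y_s)+P_0+1 .$$
Multiply by $2^{-s-1}$ and sum over $s<d$. The first terms telescope to at most $1$, and the constant terms sum to at most $1/2$. Types with $a=2^d$ contribute at most $2^{-d-1}b=1/2$. Including the types with $a=0$, the bidder's expected payment is at most $P_0+2$.

By ex-post IR, a bidder with $a=0$ pays only if she receives a shared item. In every outcome, such bidders together pay at most $2kb=2n$. Since $\Pr[a=0]\ge1/2$, the values of $P_0$ sum over the bidders to at most $4n$. The total revenue is at most $6n$. ∎

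*Proof of Theorem 4.* By Lemma 6, $28\,\mathrm{OPT}/\log_2n\ge7n$ in every planted instance.

*Part 1.* For a given type and bundle, fix a heaviest set of at most $k$ of the bundle's shared items, and call it the bundle's *top*. Planted values never exceed plain values, and the two agree on every bundle whose top is not $C$. So the plain answer to a value, demand or knapsack query remains correct in the planted instance, unless the top of the queried or returned bundle is $C$. Let the planted oracles give the plain answer whenever it is correct.

Fix the algorithm's coins and the truthful reports, whose distribution is the same in all the instances. Each query in the plain execution rules out at most one $C$. For uniformly random $C$, the planted execution therefore differs from the plain one with probability at most $2^k/\binom{2k}k\le1/k$.

Revenue never exceeds $nb$. By Lemma 7, the algorithm's revenue averaged over $C$ is at most $6n+nb/k=7n$. Some planted instance attains this bound.

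*Part 2.* Take a Boolean formula with at most one satisfying assignment. Pad it with forced variables so that it has $k=2^d$ variables, with $d$ large enough. Identify the $2k$ shared items with the literals, so that each assignment is a set of $k$ items. Use the planted instance whose set $C$ is the satisfying assignment, or the plain instance if there is none.

A circuit for this valuation can be built without knowing which case holds. It finds the two heaviest sets of at most $k$ shared items in the given bundle. The second is obtained from the first by dropping its lightest item and adding the heaviest unused item, if there is one. The circuit subtracts $D$ from any of these sets that is a satisfying assignment, takes the larger result, and adds the value of the personal item. This is correct because at most one set is penalized.

The algorithm earns at least $7n$ if the formula is satisfiable, and at most $6n$ otherwise. Revenue lies in $[0,nb]$, so polynomially many simulations distinguish the two cases with high probability. A randomized polynomial-time algorithm that distinguishes formulas with no satisfying assignment from those with exactly one implies NP = RP [Valiant and Vazirani 1986]. ∎
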